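\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{{\bf 1}}
\newcommand{\F}{{\mathcal F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}

\begin{document}
\title[Truncated heavy tailed time series]{Truncated heavy tailed time series in Banach spaces: the small ball criterion and the distance to the Gaussian law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sums of a stationary, regularly varying sequence of index $\alpha\in(0,2)$ in an arbitrary separable Banach space, under hard truncation. Under either of two weak dependence conditions, both satisfied by independent observations, the small ball criterion is necessary and sufficient for the central limit theorem. Suppose in addition that the limiting covariance belongs to a Gaussian measure. Then, whether or not the criterion holds, the normalized sum is a Gaussian vector plus a remainder on which all Lipschitz functions concentrate, and the upper limit of its Wasserstein distance to the Gaussian law is given exactly by small ball probabilities.
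\end{abstract}
\keywords{heavy tails, truncation, weak dependence, small ball criterion, Wasserstein distance, probability on Banach spaces}
\maketitle

\section{Introduction}\label{sec:intro}
Measurements that follow a power law over a wide range are often capped by an instrument, a contract or a physical constraint. When they are curves recorded over time, they are neither finite dimensional nor independent. This paper concerns the fluctuations of their sums when the cap is reached often.

Let $B$ be a real separable Banach space with dual $B'$, and let $(H_j:j\in\mathbb Z)$ be a strictly stationary $B$-valued sequence. We assume that it is regularly varying with index $\alpha\in(0,2)$. That is, $P(\|H_0\|>t)$ is regularly varying with index $-\alpha$, and for every $j\ge0$, as $t\to\infty$,
\begin{equation}\label{RV}
{\mathcal L}\left(t^{-1}(H_0,\ldots,H_j)\,\big|\,\|H_0\|>t\right)\Longrightarrow{\mathcal L}(Y\Theta_0,\ldots,Y\Theta_j)\,.
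\end{equation}
Here $\|\Theta_0\|=1$, and $Y$ is independent of $(\Theta_j)$ with $P(Y>y)=y^{-\alpha}$ for $y\ge1$; see Theorem 3.1 in \cite{MS}. An i.i.d.\ sequence in the domain of attraction of an $\alpha$-stable law satisfies \eqref{RV} with $\Theta_j=0$ for $j\ge1$ (Corollary 6.20, page 151 in \cite{AG}).

We use the truncation model of \cite{CS,C}. Let $M_n\to\infty$, and let $(L_j)$ be i.i.d.\ nonnegative variables, independent of $(H_j)$, with $EL_0^2<\infty$. The observations are
$$
X_{nj}:=H_j\one(\|H_j\|\le M_n)+\frac{H_j}{\|H_j\|}(M_n+L_j)\one(\|H_j\|>M_n)\,.
$$
Throughout, the truncation is hard:
\begin{equation}\label{hard}
np_n\longrightarrow\infty\,,\qquad\text{where }p_n:=P(\|H_0\|>M_n)\,.
\end{equation}
Put $v_n:=M_n\sqrt{p_n}$, $B_n:=\sqrt n\,v_n$ and
$$
S_{n,m}:=\sum_{j=1}^mX_{nj}\,,\qquad S_n:=S_{n,n}\,,\qquad Z_n:=B_n^{-1}(S_n-ES_n)\,.
$$

For i.i.d.\ observations in a stable domain of attraction, Chakrabarty and Samorodnitsky \cite{CS} proved that $Z_n$ is asymptotically Gaussian when $B$ has finite dimension. For general $B$, Chakrabarty \cite[Theorem 2.1]{C} proved that this happens if and only if $\sup_nE\|Z_n\|<\infty$ and the small ball criterion
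\begin{equation}\label{SB}
\liminf_{n\to\infty}P(\|Z_n\|<\epsilon)>0\quad\text{for all }\epsilon>0
\end{equation}
holds. The criterion originates with Ledoux and Talagrand \cite[Theorem 10.13]{LT}.

Theorem \ref{t1} below contains the theorem of \cite{C} and extends it in two directions. First, independence is replaced by either a coupling condition or a condition on physical dependence, and \eqref{SB} alone still characterizes the central limit theorem. No geometric assumption is made on $B$. Some restriction on the dependence is needed, since the criterion becomes false when the $o(\cdot)$ in our coupling condition is relaxed to $O(\cdot)$.

Second, the theorem describes $Z_n$ when \eqref{SB} fails, provided that the limiting covariance is that of a Gaussian measure $\gamma$. For symmetric observations, it says that the upper limit of the Wasserstein distance from $Z_n$ to $\gamma$ \emph{equals} the infimum of the radii $\epsilon$ for which the inequality in \eqref{SB} holds. Without symmetry the two numbers agree up to a sharp factor $2$, and there is still an exact formula. To our knowledge this part is new even for independent observations.

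Central limit theorems for dependent Banach valued variables commonly use the geometry of the space. Cuny \cite{Cu} treats $2$-smooth and cotype $2$ spaces, and Bigot \cite{Bi} treats $2$-smooth spaces. See also \cite{Sa} for $\varphi$-mixing arrays, and \cite{HR} for sufficient conditions in spaces with a Schauder basis. The one-dimensional part of our theorem is close to known results on tail array sums \cite{KS}. For independent summands, the moment condition of \cite{C} can already be discarded by using the Yurinskii--de Acosta bound on the variance of the norm \cite{dA}. We claim no credit for that remark.

Our method is to replace the second moment of a sum, which cannot be controlled in a general Banach space, by the largest variance of a $1$-Lipschitz function of it. This is the spread constant of Alon, Boppana and Spencer \cite{ABS}. It is subadditive over independent summands in every Banach space, so it can be carried through a dyadic induction of the kind used by Peligrad and Utev \cite{PU}.

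The results are stated and proved in Section \ref{sec:clt}, which ends with a theorem on spaces of type $2$ and an invariance principle under the coupling condition. Section \ref{sec:examples} verifies the hypotheses for three classes of time series and gives two examples of sharpness.

\section{A Central Limit Theorem and the distance to the Gaussian law}\label{sec:clt}
For a random vector $V$ write $\|V\|_2:=(E\|V\|^2)^{1/2}$. We write $W_q(V,\gamma)$ for the $q$-Wasserstein distance between ${\mathcal L}(V)$ and $\gamma$. The \emph{spread} of $V$ is
$$
s(V):=\sup\left\{(\Var F(V))^{1/2}:F\text{ real and $1$-Lipschitz}\right\}\,.
$$
It is translation invariant and satisfies
\begin{equation}\label{s1}
s(V)\le\|V\|_2\,,\qquad s(V+V')\le s(V)+\|V'\|_2\,.
\end{equation}
If $V$ and $V'$ are independent, then
\begin{equation}\label{s2}
s(V+V')^2\le s(V)^2+s(V')^2\,.
\end{equation}
To see this, condition on $V$ and note that $x\mapsto EF(x+V')$ is $1$-Lipschitz.

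We now state the two dependence conditions. Let $\F_k:=\sigma(X_{nj}:j\le k)$. Let $\Delta_n(m)$ be numbers with the following property. For every $l\le m$ there is, on an extension of the probability space, a copy $S^*$ of $S_{n,l}$ that is independent of $\F_0$ and satisfies $\|S_{n,l}-S^*\|_2\le\Delta_n(m)$.

\medskip\noindent{\bf Condition (C).} One can choose $\Delta_n(\cdot)$ and integers $r_n\to\infty$ so that
\begin{gather}
r_n(E\|X_{n0}\|)^2=o(v_n^2)\,,\tag{C1}\\
\lim_{m\to\infty}\limsup_{n\to\infty}\frac{c_n(m)}{v_n^2}=0\,,\quad\text{where } c_n(m):=\sum_{m\le j\le r_n}E\|X_{n0}\|\|X_{nj}\|\,,\tag{C2}\\
D_n:=\sum_{i\ge0:\,2^ir_n<n}\frac{\Delta_n(2^ir_n)}{\sqrt{2^ir_n}}=o(v_n)\,.\tag{C3}
\end{gather}

\noindent{\bf Condition (P).} We have $H_j=g((\omega_{j-l})_{l\in\mathbb Z})$ for a measurable $g$ and i.i.d.\ $(\omega_j)$ independent of $(L_j)$. Let $X'_{nj}$ be obtained from $X_{nj}$ by replacing $(\omega_0,L_0)$ with an independent copy, and put $\theta_n(j):=\|X_{nj}-X_{nj}'\|_2$. Then
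$$
\lim_{m\to\infty}\limsup_{n\to\infty}\frac{\vartheta_n(m)}{v_n}=0\,,\quad\text{where }\vartheta_n(m):=\sum_{|j|>m}\theta_n(j)\,.
$$

Here (C2) is an anticlustering condition of the type used in \cite{KS}, and (C3) is a coupling version of the Maxwell--Woodroofe condition \cite{MW}. The $\theta_n(j)$ are Wu's physical dependence measures \cite{Wu}. An i.i.d.\ sequence clearly satisfies (P). By Lemma \ref{l1}(a) it also satisfies (C), with $\Delta_n=0$ and $r_n$ growing slowly.

Let $\tau(x):=x/\max(1,\|x\|)$. For a linear functional or a seminorm $h$, continuous on $B$, define
$$
q_j(h):=\int_0^\infty E\bigl[h(\tau(u\Theta_0))\,h(\tau(u\Theta_j))\bigr]\,\alpha u^{-\alpha-1}\,du\,.
$$
In particular $q_0(h)=\frac2{2-\alpha}Eh(\Theta_0)^2$. For $f\in B'$ set
\begin{gather*}
Q(f):=q_0(f)+2\sum_{j\ge1}q_j(f)\,,\\
\rho(f):=\inf\Bigl\{\epsilon>0:\liminf_{n\to\infty}P\bigl(\|Z_n\|<\epsilon,\ |f(Z_n)|<1\bigr)>0\Bigr\}\,,
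\end{gather*}
with $\inf\emptyset=\infty$. Thus \eqref{SB} says that $\rho(0)=0$. For independent observations $Q=q_0$, which is the variance in Lemma 2.1 of \cite{C}.

\begin{theorem}\label{t1}
Assume \eqref{RV}, \eqref{hard}, and either {\rm(C)} or {\rm(P)}.
\begin{enumerate}
\item For every $f\in B'$ the series $Q(f)$ converges absolutely, $Ef(Z_n)^2\to Q(f)$, and $f(Z_n)\Rightarrow N(0,Q(f))$.
\item $Z_n$ converges weakly if and only if \eqref{SB} holds. The limit is then centered Gaussian with variance $Q$, and the convergence holds in $W_2$.
\end{enumerate}
For the remaining parts, suppose that there is a centered Gaussian measure $\gamma$ on $B$ with $\int f^2\,d\gamma=Q(f)$ for all $f\in B'$. We do not assume \eqref{SB}.
\begin{enumerate}\setcounter{enumi}{2}
\item The $Z_n$ can be realized jointly with a vector $G$ of law $\gamma$ so that
$$
Z_n=G+R_n\,,\qquad s(R_n)\longrightarrow0\,.
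$$
Moreover, with $F_n(x):=EF(x+R_n)$, we have $\|F(Z_n)-F_n(G)\|_2\to0$ uniformly over $1$-Lipschitz functions $F$.
\item For every $q\in[1,2]$,
\begin{equation}\label{exact}
w:=\limsup_{n\to\infty}W_q(Z_n,\gamma)=\sup_{f\in B'}\rho(f)\,,
\end{equation}
and $\rho(0)\le w\le2\rho(0)$. If every $Z_n$ is symmetric, then $w=\rho(0)$.
\end{enumerate}
\end{theorem}

We need four lemmas. Call a sequence $(T_d)$ of linear operators from $B$ into separable Banach spaces \emph{vanishing} if $\|T_d\|\le2$ and $\|T_dx\|\to0$ for every $x\in B$.

\begin{lemma}\label{l1} Assume \eqref{RV}.
\begin{enumerate}
\item[(a)] $\|X_{n0}\|_2=O(v_n)$, $E\|X_{n0}\|=o(v_n)$, and
$$E\bigl[\|X_{n0}\|^2\one(\|X_{n0}\|>2M_n)\bigr]=o(v_n^2)\,.$$
\item[(b)] For $h$ as above and $j\ge0$, $v_n^{-2}E[h(X_{n0})h(X_{nj})]\to q_j(h)$.
\item[(c)] If $(T_d)$ is vanishing, then $\lim_d\limsup_nv_n^{-1}\|T_dX_{n0}\|_2=0$.
\end{enumerate}
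\end{lemma}

\begin{proof}
The vector $X_{nj}-M_n\tau(H_j/M_n)$ has $L^2$ norm $(p_nEL_0^2)^{1/2}=o(v_n)$. By Karamata's theorem, for $\delta>0$,
$$
E\bigl[\|H_0\|^2\one(\|H_0\|\le\delta M_n)\bigr]\sim\frac{\alpha}{2-\alpha}\,\delta^{2-\alpha}v_n^2\,.
$$
This gives $\|X_{n0}\|_2=O(v_n)$, and shows that in (b) we may take $L_j=0$. By \eqref{RV}, the contribution of $\{\|H_0\|>\delta M_n\}$ to (b) converges to the part of the integral $q_j(h)$ over $u>\delta$. By the Cauchy--Schwarz inequality, the upper limit of the modulus of the rest is $O(\delta^{1-\alpha/2})$. The case $h=\|\cdot\|$ shows that the integrals converge absolutely, and letting $\delta\to0$ proves (b). Part (c) follows from (b) with $h=\|T_d\cdot\|$ and $j=0$, by dominated convergence.

Finally, $v_n\to\infty$, and for fixed $K$ and large $n$,
$$
E\|X_{n0}\|\le K+\|X_{n0}\|_2P(\|H_0\|>K)^{1/2}\,.
$$
Hence $E\|X_{n0}\|=o(v_n)$. The last expectation in (a) is at most $4p_nEL_0^2$.
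\end{proof}

\begin{lemma}\label{l2}
Assume \eqref{RV}, \eqref{hard}, {\rm(C1)} and {\rm(C2)}. Put $U_n:=\sum_{j=1}^{r_n}\|X_{nj}\|$. Then $r_n=o(n)$, and the following hold.
\begin{enumerate}
\item[(a)] $E\bigl(\sum_{j=1}^\ell\|X_{nj}\|\bigr)^2=O(\ell v_n^2)$ uniformly in $\ell\le r_n$.
\item[(b)] If $(T_d)$ is vanishing, then
$$\lim_{d\to\infty}\limsup_{n\to\infty}\,(r_nv_n^2)^{-1}E\Bigl(\sum_{j=1}^{r_n}\|T_dX_{nj}\|\Bigr)^2=0\,.$$
\item[(c)] $E[U_n^2\one(U_n>\epsilon B_n)]=o(r_nv_n^2)$ for every $\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $E\|X_{n0}\|\ge M_np_n$, (C1) gives $r_np_n\to0$, and so $r_n=o(n)$. Separating pairs of indices at distance less than $m$ from the others gives, for $\ell\le r_n$ and any bounded operator $T$,
$$
E\Bigl(\sum_{j=1}^\ell\|TX_{nj}\|\Bigr)^2\le2\ell\bigl(m\|TX_{n0}\|_2^2+\|T\|^2c_n(m)\bigr)\,.
$$
With Lemma \ref{l1} and (C2), this proves (a) and (b).

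For (c), write $a_j:=\|X_{nj}\|$, with indices in $\{1,\ldots,r_n\}$. We have
$$
\sum_{|i-j|<m}a_ia_j\le2m\sum_ia_i^2\le4mM_nU_n+2m\sum_ia_i^2\one(a_i>2M_n)\,.
$$
On $\{U_n>8mM_n\}$ the first term on the right is at most $U_n^2/2$. Therefore
$$
U_n^2\one(U_n>8mM_n)\le4m\sum_ia_i^2\one(a_i>2M_n)+2\sum_{|i-j|\ge m}a_ia_j\,.
$$
For fixed $m$, the right side has mean at most $o(r_nv_n^2)+4r_nc_n(m)$. Since $B_n/M_n\to\infty$, letting $n\to\infty$ and then $m\to\infty$ proves (c).
\end{proof}

Recall that a space has type $2$ with constant $C$ if $\|\sum\xi_j\|_2^2\le C^2\sum\|\xi_j\|_2^2$ for all finite families of independent centered vectors $\xi_j$.

\begin{lemma}\label{l3}
Assume {\rm(C)} and fix $n$ with $r:=r_n<n$. Put $\bar S_m:=S_{n,m}-ES_{n,m}$.
\begin{enumerate}
\item[(a)] For every bounded operator $T$ on $B$ with values in a separable Banach space,
$$
s(TS_n)\le\sqrt{2n/r}\;\Bigl\|\sum_{j=1}^r\|TX_{nj}\|\Bigr\|_2+\|T\|\sqrt n\,D_n\,.
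$$
\item[(b)] For $m\le n$, $\bar S_m$ has the law of a sum $V+\Xi$ with the following properties. The vector $V$ is a sum of $\lfloor m/r\rfloor$ copies of $\bar S_r$ and one copy of $\bar S_{m-r\lfloor m/r\rfloor}$, all independent. If $T$ maps $B$ into a space of type $2$ with constant $C$, then $\|T\Xi\|_2\le C\|T\|\sqrt n\,D_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be the least integer with $2^Ir\ge n$. Since $2^{I-1}<n/r$,
\begin{equation}\label{sumD}
\sum_{i<I}2^{(I-1-i)/2}\Delta_n(2^ir)\le\sqrt n\,D_n\,.
\end{equation}
Suppose that $2^ir<m\le2^{i+1}r$. By stationarity, we can couple the sum of the last $m-2^ir$ terms with a copy independent of the earlier ones. This gives
\begin{equation}\label{split}
\bar S_m=A+A^*+\xi\,,\qquad E\xi=0\,,\qquad\|\xi\|_2\le\Delta_n(2^ir)\,,
\end{equation}
where $A$ and $A^*$ are independent, with the laws of $\bar S_{2^ir}$ and $\bar S_{m-2^ir}$.

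(a) Let $u_i:=\max_{m\le2^ir}s(T\bar S_m)$. By \eqref{s1}, \eqref{s2} and \eqref{split},
$$
u_{i+1}\le\sqrt2\,u_i+\|T\|\Delta_n(2^ir)\,.
$$
Also $u_0\le\bigl\|\sum_{j\le r}\|TX_{nj}\|\bigr\|_2$. Iterate up to $i=I$ and use \eqref{sumD}.

(b) We show by induction on $i$ that for $m\le2^ir$, $\bar S_m$ has the law of $V+\sum_{l<i}\Xi_l$. Here $V$ is as stated, and each $\Xi_l$ is a sum of at most $2^{i-1-l}$ independent centered vectors of $L^2$ norm at most $\Delta_n(2^lr)$. No independence between different $\Xi_l$ is asserted.

The case $i=0$ is trivial. In passing from $i$ to $i+1$, take $\Xi_i=0$ if $m\le2^ir$. Otherwise take independent representations of $A$ and $A^*$ in \eqref{split}, add their corresponding terms, and draw $\Xi_i$ from the conditional law of $\xi$ given $(A,A^*)$. This completes the induction. For $i=I$, apply the type $2$ inequality to each $T\Xi_l$ separately and use \eqref{sumD}.
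\end{proof}

Under (P) we use the Efron--Stein inequality instead. Let $\Phi\in L^2$ be a function of the innovations $(\omega_k,L_k)$, and let $\Phi^{(k)}$ be its value after the $k$th innovation is resampled. The $k$th martingale difference of $\Phi$ has $L^2$ norm at most $\|\Phi-\Phi^{(k)}\|_2$. Consequently,
\begin{equation}\label{ES}
|\Cov(\Phi,\Psi)|\le\sum_k\|\Phi-\Phi^{(k)}\|_2\|\Psi-\Psi^{(k)}\|_2\,.
\end{equation}
Let $(\xi_j)$ be obtained by shifting a square integrable vector valued function of the innovations. Applying \eqref{ES} with $\Phi=\Psi=F(\xi_1+\cdots+\xi_n)$ gives
\begin{equation}\label{ES2}
s(\xi_1+\cdots+\xi_n)\le\sqrt n\sum_{j\in\mathbb Z}\|\xi_j-\xi_j^{(0)}\|_2\,.
\end{equation}

\begin{lemma}\label{l4}
Under the assumptions of Theorem \ref{t1}, if $(T_d)$ is vanishing, then $\lim_d\limsup_ns(T_dZ_n)=0$.
\end{lemma}

\begin{proof}
Under (C), combine Lemmas \ref{l3}(a) and \ref{l2}(b) with (C3). Under (P), \eqref{ES2} gives
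$$
s(T_dZ_n)\le2v_n^{-1}\bigl[(2m+1)\|T_dX_{n0}\|_2+\vartheta_n(m)\bigr]\,.
$$
Let $n$, $d$ and $m$ tend to infinity in this order, using Lemma \ref{l1}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Part 1 under {\rm(C)}.} We may assume $\|f\|\le1$. By Lemma \ref{l1}(b), $\sum_{j\ge m}|q_j(f)|\le\limsup_nv_n^{-2}c_n(m)$, so the series converges absolutely. With $r=r_n$, the variance of $f(S_{n,r})$ equals
$$
rEf(X_{n0})^2+2\sum_{j=1}^{r-1}(r-j)E[f(X_{n0})f(X_{nj})]-r^2(Ef(X_{n0}))^2\,.
$$
By Lemma \ref{l1}(b), (C1) and (C2), this is $rv_n^2(Q(f)+o(1))$.

Fix $t\in(0,1]$ and apply Lemma \ref{l3}(b) with $m=\lfloor nt\rfloor$. Then $\|f(\Xi)\|_2=o(B_n)$. The incomplete block in $f(V)$ has $L^2$ norm $O(\sqrt r\,v_n)=o(B_n)$. Each complete block is bounded in modulus by a copy of $U_n+EU_n$, and $EU_n=o(B_n)$. Hence Lemma \ref{l2}(c) gives Lindeberg's condition for the complete blocks. It follows that
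\begin{equation}\label{fdd}
B_n^{-1}f(\bar S_{\lfloor nt\rfloor})\Longrightarrow N(0,tQ(f))\,,
\end{equation}
with convergence of second moments. Take $t=1$.

\emph{Part 1 under {\rm(P)}.} Let $\|f\|\le1$ and $\eta_j:=f(X_{nj})-Ef(X_{nj})$. By (P) and Lemma \ref{l1}(a), $\sum_l\theta_n(l)=O(v_n)$. By \eqref{ES},
$$
\sum_{|j|>2m}|E\eta_0\eta_j|\le2\vartheta_n(m)\sum_l\theta_n(l)\,.
$$
Also $v_n^{-2}E\eta_0\eta_j\to q_j(f)$ by Lemma \ref{l1}. Hence the series converges absolutely and $Ef(Z_n)^2\to Q(f)$.

Let $\eta_j^m$ be the conditional expectation of $\eta_j$ given the innovations at times $j-m,\ldots,j+m$. Applying \eqref{ES} conditionally gives $\|\eta_j-\eta_j^m\|_2\le\vartheta_n(m)$. So resampling the innovation at time $0$ changes $\eta_j-\eta_j^m$ by at most $2\min(\theta_n(j),\vartheta_n(m))$ in $L^2$. By \eqref{ES2}, for every $k$,
$$
B_n^{-1}\Bigl\|\sum_{j=1}^n(\eta_j-\eta_j^m)\Bigr\|_2\le2v_n^{-1}\bigl[(2k+1)\vartheta_n(m)+\vartheta_n(k)\bigr]\,.
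$$
Thus the left side tends to $0$ as $n\to\infty$ and then $m\to\infty$.

For fixed $m$, the $\eta_j^m$ are $2m$-dependent with variances $O(v_n^2)$. By Lemma \ref{l1}(a), each is the sum of a variable bounded by $4M_n=o(B_n)$ and a variable of $L^2$ norm $o(v_n)$. So the array $(\eta_j^m/B_n)$ satisfies Lindeberg's condition. Orey's theorem \cite{Or} states that a centered array with a fixed range of dependence, bounded sums of variances and Lindeberg's condition has asymptotically normal row sums, whenever the variances of these sums converge. Apply it along subsequences and let $m\to\infty$. This proves Part 1.

\emph{Part 2.} By the Banach--Mazur theorem we may regard $B$ as a closed subspace of $C[0,1]$. Lipschitz functions on $B$ extend to $C[0,1]$ with the same constant, so spreads are unaffected. Let $P_d$ be linear interpolation at the points $k2^{-d}$, and let $T_dx:=x-P_dx$. Then $\|P_d\|=1$ and $(T_d)$ is vanishing. By Part 1 and the Cram\'er--Wold device, $P_dZ_n$ converges in law, with its second moments, in the finite dimensional range of $P_d$. Hence it converges in $W_2$.

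Assume \eqref{SB}. On $\{\|Z_n\|<\epsilon\}$ we have $\|T_dZ_n\|\le2\epsilon$, so
$$
\bigl(E\|T_dZ_n\|-2\epsilon\bigr)_+^2\,P(\|Z_n\|<\epsilon)\le\Var\|T_dZ_n\|\le s(T_dZ_n)^2\,.
$$
Also $\|T_dZ_n\|_2\le E\|T_dZ_n\|+s(T_dZ_n)$. Since $\epsilon$ is arbitrary, Lemma \ref{l4} yields
\begin{equation}\label{tail}
\lim_{d\to\infty}\limsup_{n\to\infty}\|T_dZ_n\|_2=0\,.
\end{equation}
Therefore ${\mathcal L}(Z_n)$ is a Cauchy sequence in the complete metric $W_2$. Its limit is carried by $B$, and is centered Gaussian with variance $Q$ by Part 1.

Conversely, a weak limit of $Z_n$ is centered Gaussian by Part 1. Such a measure on a separable Banach space charges every open ball around $0$, so \eqref{SB} follows from the portmanteau theorem.

\emph{Part 3.} Let $G$ have law $\gamma$. The $W_2$ limit of $P_dZ_n$ is ${\mathcal L}(P_dG)$, and $\|T_dG\|_2\to0$. By Lemma \ref{l4}, if $d_n\to\infty$ slowly enough, then
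$$
W_2(P_{d_n}Z_n,\gamma)\to0\qquad\text{and}\qquad s(T_{d_n}Z_n)\to0\,.
$$
Realize $Z_n$ and $G$ jointly so that $\|P_{d_n}Z_n-G\|_2\to0$. Then
$$
R_n:=Z_n-G=T_{d_n}Z_n+(P_{d_n}Z_n-G)
$$
satisfies $s(R_n)\to0$, by \eqref{s1}.

Let $V,V'$ be $B$-valued and arbitrarily dependent on $R_n$, where $V'$ takes only the values $x_1,\ldots,x_N$. For $1$-Lipschitz $F$,
$$
E|F(V'+R_n)-F_n(V')|^2\le\sum_{i=1}^N\Var F(x_i+R_n)\le Ns(R_n)^2\,.
$$
Since $F_n$ is also $1$-Lipschitz,
\begin{equation}\label{key}
\|F(V+R_n)-F_n(V)\|_2\le2\|V-V'\|_2+\sqrt N\,s(R_n)\,.
\end{equation}
Take $V=G$ and $V'=\pi(G)$, where $\pi$ is a Borel map with finite range and $\|G-\pi(G)\|_2$ is as small as we like. This proves Part 3.

\emph{Part 4.} Put $\phi_n(x):=E\|x+R_n\|$ and $w_n:=\phi_n(0)$. The function $\phi_n$ is convex and $1$-Lipschitz. We first show that
\begin{equation}\label{W}
w_n-o(1)\le W_1(Z_n,\gamma)\le W_2(Z_n,\gamma)\le w_n+s(R_n)\,.
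\end{equation}
The last inequality follows from $W_2(Z_n,\gamma)\le\|R_n\|_2$. For the first, take any coupling of $Z_n$ with a vector $\tilde G$ of law $\gamma$, and glue it along $Z_n$ to the coupling of Part 3. Apply \eqref{key} to the norm, with $V=G-\tilde G$ and $V'=\pi(G)-\pi(\tilde G)$. Uniformly over the coupling,
$$
E\|Z_n-\tilde G\|=E\|G-\tilde G+R_n\|\ge E\phi_n(G-\tilde G)-o(1)\ge\phi_n(0)-o(1)\,,
$$
the last step by Jensen's inequality. This proves \eqref{W}, so $w=\limsup_nw_n$ for every $q\in[1,2]$.

Since $ER_n=0$ and $s(R_n)\to0$, both $\|R_n\|-w_n$ and $f(R_n)$ tend to $0$ in probability, for each $f\in B'$. Suppose $\epsilon>w$. Choose $\delta>0$ with $w+2\delta<\epsilon$ and $\delta\|f\|<1/2$. Then
$$
\liminf_{n\to\infty}P\bigl(\|Z_n\|<\epsilon,\ |f(Z_n)|<1\bigr)\ge P(\|G\|<\delta)>0\,.
$$
Hence $\rho(f)\le w$ for all $f$. In particular we are done if $w=0$.

Now let $0<a<w$, and pass to a subsequence on which $w_n>a$. By the Hahn--Banach theorem there are $f_n\in B'$ with $\|f_n\|\le1$ and $\phi_n(x)\ge w_n+f_n(x)$ for all $x$. Along a further subsequence, $f_n$ converges weak$^*$ to some $f$ with $\|f\|\le1$. Then $f_n(G)\to f(G)$ almost surely, and $f(G)-f(Z_n)\to0$ in probability. By Part 3, $\|Z_n\|-\phi_n(G)\to0$ in probability. Thus, along this subsequence,
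\begin{equation}\label{support}
P\bigl(\|Z_n\|<a+f(Z_n)-\delta\bigr)\longrightarrow0\quad\text{for every }\delta>0\,.
\end{equation}
It follows that $\rho(f/\delta)\ge a-2\delta$, which proves \eqref{exact}. Since $f(Z_n)\ge-\|Z_n\|$, \eqref{support} also gives $\rho(0)\ge a/2$, and so $w\le2\rho(0)$.

If $Z_n$ is symmetric, then \eqref{support} holds with $-f$ as well. One of $\pm f(Z_n)$ is nonnegative, so $P(\|Z_n\|<a-\delta)\to0$ along the subsequence. Hence $\rho(0)\ge a$, and $w=\rho(0)$.
\end{proof}

For independent observations, the criterion is automatic in spaces of type $2$ \cite[Theorem 2.2]{C}. This remains true under (C). Under (C) the criterion also yields the functional limit theorem, in every space.

\begin{theorem}\label{t2}
Assume \eqref{RV}, \eqref{hard} and {\rm(C)}.
\begin{enumerate}
\item If $B$ has type $2$, then \eqref{SB} holds.
\item If \eqref{SB} holds, then $B_n^{-1}(S_{n,\lfloor nt\rfloor}-ES_{n,\lfloor nt\rfloor})$, $0\le t\le1$, converges weakly in $D([0,1],B)$ to the Brownian motion whose law at time $1$ is the limit law of $Z_n$.
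\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $T_d$ be the quotient maps of $B$ by an increasing sequence of finite dimensional subspaces with dense union. This sequence is vanishing, and the quotients have type $2$ with the constant $C$ of $B$. By Lemma \ref{l3}(b), if $T$ is some $T_d$ or the identity,
$$
\|TZ_n\|_2\le\frac C{B_n}\Bigl(2\sqrt{2n/r_n}\,\Bigl\|\sum_{j=1}^{r_n}\|TX_{nj}\|\Bigr\|_2+\sqrt n\,D_n\Bigr)\,.
$$
By Lemma \ref{l2}, $\|Z_n\|_2$ is bounded and $\lim_d\limsup_n\|T_dZ_n\|_2=0$. Hence $(Z_n)$ is tight \cite[Section 2.1]{LT}. Parts 1 and 2 of Theorem \ref{t1} now give \eqref{SB}.

(2) Keep the notation of Lemma \ref{l3}, and let $N_k:=E(\bar S_n|\F_k)$. We claim that
\begin{equation}\label{mart}
\Bigl\|\max_{0\le k\le n}\|N_k-\bar S_k\|\Bigr\|_2=o(B_n)\,.
\end{equation}
An interval of level $i$ is a set $J=(a,a+2^ir]\cap(0,n]$, where $a$ is a multiple of $2^ir$. Let $\bar S_J$ be the centered sum over $J$, and let $Y_J:=\|E(\bar S_J|\F_a)\|$. By the definition of $\Delta_n$, we have $\|Y_J\|_2\le\Delta_n(2^ir)$.

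Every set $(k,n]$ is a disjoint union of part of one interval of level $0$ and at most one interval of each level $i<I$. Hence $\|N_k-\bar S_k\|\le E(\Lambda|\F_k)$, where
$$
\Lambda:=\max_{J\text{ of level }0}\ \sum_{j\in J}\|X_{nj}-EX_{nj}\|+\sum_{i<I}\ \max_{J\text{ of level }i}Y_J\,.
$$
The first term is $o(B_n)$ in $L^2$, by Lemma \ref{l2}(c) and $EU_n=o(B_n)$. There are at most $2^{I-i}$ nonempty intervals of level $i$. So by \eqref{sumD} the second term has $L^2$ norm at most $\sqrt{2n}\,D_n=o(B_n)$. Doob's inequality gives \eqref{mart}.

Let $P_d$ and $T_d$ now be the operators in the proof of Part 2 of Theorem \ref{t1}. By Doob's inequality, $\bigl\|\max_k\|T_dN_k\|\bigr\|_2\le2B_n\|T_dZ_n\|_2$. In view of \eqref{tail} and \eqref{mart}, it suffices to prove the convergence after applying a fixed $P_d$.

By (C3), the sum over any interval of length at most $n/2$ is within $\sqrt n\,D_n=o(B_n)$, in $L^2$, of a copy independent of the past. Together with \eqref{fdd}, this gives convergence of the finite dimensional distributions. By \eqref{mart}, the same holds for the $L^2$-bounded martingales $B_n^{-1}P_dN_{\lfloor nt\rfloor}$. Real martingales that are uniformly integrable at each time, and whose finite dimensional distributions converge to those of a Brownian motion, converge weakly in $D[0,1]$; see \cite{Lo,Al}. Applying this to each coordinate gives tightness and completes the proof.
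\end{proof}

\section{Examples}\label{sec:examples}
Examples 1--3 verify the dependence conditions for every sequence $(M_n)$ satisfying \eqref{hard}. Examples 4 and 5 concern sharpness. The letters $c,C$ denote positive constants.

We first record a way to check (C3). Suppose that (C1) and (C2) hold. Let $(X_{nj}^*)_{j\ge1}$ be a copy of $(X_{nj})_{j\ge1}$ independent of $\F_0$, and suppose that for some $\ell_n=o(r_n)$,
\begin{equation}\label{check}
\sum_{j>\ell_n}\|X_{nj}-X_{nj}^*\|_2=o(\sqrt{r_n}\,v_n)\,.
\end{equation}
Bounding the first $\ell_n$ terms by Lemma \ref{l2}(a), we may take $\Delta_n(m)=o(\sqrt{r_n}\,v_n)$ uniformly in $m$. Then (C3) follows. We also use the estimates
$$
p_n=M_n^{-\alpha+o(1)}\,,\qquad E\|X_{n0}\|\le M_n^{\max(1-\alpha,0)+o(1)}\,.
$$

\subsection*{Example 1 (absolutely regular sequences)}
Suppose that $(H_j)$ satisfies \eqref{RV} and has $\beta$-mixing coefficients $\beta(j)=O(j^{-b})$, where $b>\max(2,2/(2-\alpha))$. Choose
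$$
r_n=\lceil p_n^{-a}\rceil\,,\qquad\frac1{b-1}<a<\min\Bigl(1,\frac2\alpha-1\Bigr)\,.
$$
The upper bound on $a$ gives (C1). We show that (C2) then implies (C3).

Goldstein's coupling \cite[Theorem 5.1]{Rio} provides a copy $(H_j^*)_{j\ge1}$, independent of $(H_j)_{j\le0}$, with $P(H_j\ne H_j^*)\le\beta(j)$. Using the same $L_j$ for both sequences, we get $\|X_{nj}-X_{nj}^*\|_2\le CM_nj^{-b/2}$. Since $r_n^{1-b}=o(p_n)$, \eqref{check} holds if $\ell_n/r_n\to0$ slowly enough.

For an $m$-dependent sequence, (C2) follows from (C1). Thus every $m$-dependent regularly varying sequence satisfies (C).

\subsection*{Example 2 (linear processes)}
Let $L_j=0$ and $H_j=\sum_{l\in\mathbb Z}A_l\omega_{j-l}$. Here the $\omega_j$ are i.i.d.\ and regularly varying with index $\alpha$ in a separable Banach space, and the $A_l$ are bounded operators into $B$. Assume that not all $A_l$ vanish almost everywhere for the spectral measure of $\omega_0$, and that
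$$
\sum_l\|A_l\|^\kappa<\infty\quad\text{for some }0<\kappa<\alpha/2\,.
$$
By \cite[Sections 7 and 8]{MS}, nondegeneracy and summability with any exponent below $\min(1,\alpha)$ give \eqref{RV} and $P(\|H_0\|>t)\sim cP(\|\omega_0\|>t)$. The map $\tau$ is $2$-Lipschitz. So Karamata's theorem and Potter's bounds give, for large $n$ and all $j$,
$$
\theta_n(j)\le4\bigl\|\min(M_n,\|A_j\|\|\omega_0\|)\bigr\|_2\le C\|A_j\|^\kappa v_n\,.
$$
Thus (P) holds.

The threshold $\alpha/2$, familiar from bounded functionals of scalar moving averages \cite{Hs}, cannot be raised. Take $B=\mathbb R$, $\omega_j>0$, and $A_l=l^{-2/\alpha}\one(l\ge1)$, so that $\sum A_l^\kappa<\infty$ for all $\kappa>\alpha/2$. If $A_{l+j}\omega_{-l}>M_n$ for some $l\ge1$, then both $H_0$ and $H_j$ exceed $M_n$. Hence, for $f(x)=x$,
$$
q_j(f)\ge c\sum_{l\ge1}A_{l+j}^\alpha\ge\frac c{j+1}\,,
$$
and the series $Q(f)$ diverges.

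\subsection*{Example 3 (iterated random maps)}
Let $L_j=0$. Let $(H_j)$ be a stationary causal solution of $H_j=\Psi_j(H_{j-1})$ that satisfies \eqref{RV}, where the $\Psi_j$ are i.i.d.\ Lipschitz maps. Suppose that for some $\kappa$ with $\max(0,\alpha-1)<\kappa<\min(1,\alpha)$,
$$
\lambda:=E\,\mathrm{Lip}(\Psi_1)^\kappa<1\,,\qquad E\|\Psi_1(0)\|^\kappa<\infty\,.
$$
Take $r_n=\lceil\log^3M_n\rceil$, so that (C1) holds. We have $E(\|H_j\|^\kappa|H_0)\le\lambda^j\|H_0\|^\kappa+C$ and $\|X_{nj}\|\le M_n^{1-\kappa}\|H_j\|^\kappa$. Since $\kappa<\alpha<1+\kappa$, Karamata's theorem gives
$$
E\|X_{n0}\|\|X_{nj}\|\le C\lambda^jv_n^2+CM_n^{1-\kappa}E\|X_{n0}\|\,.
$$
The last term is $o(v_n^2/r_n)$, so (C2) holds. Running the same maps from an independent copy of $H_0$ gives $\|X_{nj}-X_{nj}^*\|_2^2\le CM_n^{2-\kappa}\lambda^j$. So \eqref{check} holds with $\ell_n=\lceil\log^2M_n\rceil$, and (C) is satisfied.

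\medskip
In the last two examples $\alpha=1$, $M_n=\sqrt n$ and $L_j=0$. The $\zeta_j$ are i.i.d.\ and symmetric, with $P(|\zeta_0|>t)=1/t$ for $t\ge1$, and are independent of all other ingredients. In both examples $B_n\sim n^{3/4}$, and
$$
g_n:=B_n^{-1}\sum_{j=1}^nM_n\tau(\zeta_j/M_n)\Longrightarrow g\sim N(0,2)\,.
$$

\subsection*{Example 4 (the factor $2$ is attained)}
Let $\Gamma$ be the set of pairs $(i,A)$ with $i\ge1$, $A\subset\{1,\ldots,2^i\}$ and $|A|\le i$. Let $B$ be the space of functions on $\Gamma$ that have a limit at infinity, with the supremum norm, and let $e$ be the constant function $1$. Take independent $J_{ij}$, uniform on $\{1,\ldots,2^i\}$, and put
$$
\xi_j(i,A):=i^{-1/4}\bigl(\one(J_{ij}\in A)-|A|2^{-i}\bigr)\,,\qquad H_j:=\zeta_je+\xi_j\,.
$$
The $\xi_j$ are centered, vanish at infinity, and have norm at most $1$. So the $H_j$ are i.i.d.\ and attracted to a Cauchy law, as in \cite{C}, and $\gamma={\mathcal L}(ge)$.

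The vector $X_{nj}$ differs from $M_n\tau(\zeta_j/M_n)e+\xi_j$ by at most $3\,\one(|\zeta_j|>M_n-1)$ in norm. These errors have total mean $O(\sqrt n)$. Therefore
$$
Z_n=g_ne+K_n+o_P(1)\,,\qquad K_n:=B_n^{-1}\sum_{j=1}^n\xi_j\,.
$$

We claim that $\sup K_n\to1$ and $\inf K_n\to0$ in probability. Let $i_0=\lceil3\log_2n\rceil$ and $N_{ik}:=\#\{j\le n:J_{ij}=k\}$. By the Cauchy--Schwarz inequality,
$$
E\max_A\Bigl|\sum_{j=1}^n\xi_j(i,A)\Bigr|^2\le i^{1/2}\sum_k\Var N_{ik}\le i^{1/2}n\,.
$$
So the coordinates of $K_n$ with $i\le i_0$ are uniformly $o_P(1)$. For $i>i_0$ the centering terms are uniformly negligible. With probability at least $1-1/n$, the values $J_{i1},\ldots,J_{in}$ are distinct for every $i>i_0$. On this event, as $A$ varies, $\sum_j\one(J_{ij}\in A)$ has minimum $0$ and maximum $\min(i,n)$. Since $i^{-1/4}\min(i,n)$ has maximum $n^{3/4}$, attained at $i=n$, the claim follows.

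Consequently $\|Z_n\|\Rightarrow\max(|g|,|g+1|)$, and $\rho(0)=1/2$. If $f$ is the limit at infinity, then $f(Z_n)=g_n+o_P(1)$, so $\rho(f/\delta)\ge1-\delta$ for all $\delta>0$. Part 4 of Theorem \ref{t1} now gives $w=1=2\rho(0)$.

\subsection*{Example 5 (the condition $D_n=O(v_n)$ is not enough)}
Let $B=c_0$, with unit vectors $e_0,e_1,\ldots$. For $i\ge1$, let $(\eta_{ij})_{j\in\mathbb Z}$ be independent stationary Markov chains on $\{-1,0,1\}$. At each step the $i$th chain is redrawn uniformly with probability $2^{-i}$, and otherwise stays where it is. Put
$$
H_j:=\zeta_je_0+\sum_{i\ge1}2^{-i/4}\eta_{ij}e_i\,.
$$
The norms $\|H_j\|=|\zeta_j|$ are i.i.d. So \eqref{RV} holds with $\Theta_0=\pm e_0$ and $\Theta_j=0$ for $j\ge1$, and (C1) and (C2) hold for slowly growing $r_n$.

Couple the sequence with a copy that has independent states at time $0$, but uses the same $\zeta_j$ and the same redraws for $j\ge1$. The $i$th chains agree from their first redraw on. Hence we may take
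$$
\Delta_n(m)=C\sum_i2^{-i/4}\min(2^i,m)\le Cm^{3/4}\,,
$$
which gives $D_n=O(n^{1/4})=O(v_n)$.

As in Example 4, $Z_n=g_ne_0+K_n$ up to an error that tends to $0$ in $L^1$. Now $K_n(i)=n^{-3/4}2^{-i/4}\sum_{j\le n}\eta_{ij}$ for $i\ge1$, and $K_n(0)=0$. The variance of $\sum_{j\le n}\eta_{ij}$ is at most $\min(n^2,2^{i+1}n)$, so
\begin{equation}\label{coord}
\|K_n(i)\|_2\le2\cdot2^{-|i-\log_2n|/4}\,.
\end{equation}
It follows that $\sup_nE\|Z_n\|<\infty$, and that $f(Z_n)\Rightarrow f(ge_0)$ for every $f\in B'=\ell_1$.

The small ball criterion holds as well. Given $\epsilon>0$, use \eqref{coord} to choose $k$ so that, with probability at least $1/2$, all coordinates of $K_n$ with $|i-\log_2n|>k$ are below $\epsilon/2$ in modulus. The remaining chains, at most $2k+1$ in number, stay at $0$ up to time $n$ with probability bounded away from $0$. These two events and $\{|g_n|<\epsilon/2\}$ are independent, and \eqref{SB} follows.

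However, for $n=2^i$ we have $P(K_n(i)=1)\ge\frac13(1-1/n)^n$. So $(Z_n)$ is not tight in $c_0$. Both conditions of \cite[Theorem 2.1]{C} hold and all one-dimensional limits are those of a Gaussian measure, yet the central limit theorem fails. Thus $o(v_n)$ cannot be replaced by $O(v_n)$ in (C3).

\begin{thebibliography}{99}
\bibitem{dA} A. de Acosta, Inequalities for $B$-valued random vectors with applications to the strong law of large numbers, \emph{Ann. Probab.} 9 (1981), 157--161.
\bibitem{Al} D. Aldous, Stopping times and tightness II, \emph{Ann. Probab.} 17 (1989), 586--595.
\bibitem{ABS} N. Alon, R. Boppana and J. Spencer, An asymptotic isoperimetric inequality, \emph{Geom. Funct. Anal.} 8 (1998), 411--436.
\bibitem{AG} A. Araujo and E. Gin\'e, \emph{The Central Limit Theorem for Real and Banach Valued Random Variables}, Wiley, 1980.
\bibitem{Bi} A. Bigot, Central limit theorem under the Dedecker--Rio condition in some Banach spaces, arXiv:2307.01564.
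\bibitem{C} A. Chakrabarty, Central limit theorem for truncated heavy tailed Banach valued random vectors, \emph{Electron. Commun. Probab.} 15 (2010), 346--364.
\bibitem{CS} A. Chakrabarty and G. Samorodnitsky, Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not?, arXiv:1001.3218.
\bibitem{Cu} C. Cuny, Invariance principles under the Maxwell--Woodroofe condition in Banach spaces, arXiv:1403.0772.
\bibitem{HR} F. Heinrichs and L.-A. Rodr\'iguez, A functional central limit theorem for locally stationary time series in Banach spaces, arXiv:2609.25791.
\bibitem{Hs} T. Hsing, On the asymptotic distributions of partial sums of functionals of infinite-variance moving averages, \emph{Ann. Probab.} 27 (1999), 1579--1599.
\bibitem{KS} R. Kulik and P. Soulier, \emph{Heavy-Tailed Time Series}, Springer, 2020.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
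\bibitem{Lo} R. M. Loynes, A criterion for tightness for a sequence of martingales, \emph{Ann. Probab.} 4 (1976), 859--862.
\bibitem{MW} M. Maxwell and M. Woodroofe, Central limit theorems for additive functionals of Markov chains, \emph{Ann. Probab.} 28 (2000), 713--724.
\bibitem{MS} T. Meinguet and J. Segers, Regularly varying time series in Banach spaces, arXiv:1001.3262.
\bibitem{Or} S. Orey, A central limit theorem for $m$-dependent random variables, \emph{Duke Math. J.} 25 (1958), 543--546.
\bibitem{PU} M. Peligrad and S. Utev, A new maximal inequality and invariance principle for stationary sequences, \emph{Ann. Probab.} 33 (2005), 798--815.
\bibitem{Rio} E. Rio, \emph{Asymptotic Theory of Weakly Dependent Random Processes}, Springer, 2017.
\bibitem{Sa} J. D. Samur, Convergence of sums of mixing triangular arrays of random vectors with stationary rows, \emph{Ann. Probab.} 12 (1984), 390--426.
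\bibitem{Wu} W. B. Wu, Nonlinear system theory: another look at dependence, \emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 14150--14154.
\end{thebibliography}

\end{document}
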